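# Orthogonality Catastrophe in Random Matrix Models with Broken Time-Reversal Symmetry: Exact Exponents and Universal Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the overlap of two free-fermion ground states in two random matrix models of a chaotic system with $N\to\infty$ levels, broken time-reversal symmetry, and a Fermi energy in the bulk. For the gaussian unitary process at any fixed scaled parameter distance $\bar x$, the squared overlap is $N^{-\bar x^2}$ times a factor which, up to a constant, has a universal positive limit law. For finitely many point scatterers of arbitrary fixed strengths, with independent complex gaussian amplitudes, we find the exact exponent. It equals Anderson's sum of squared phase shifts precisely when no two changes of phase shift differ by more than $3\pi/2$. Strictly below this threshold there is again a universal limit law.

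---

A local change in the one-body Hamiltonian of a large Fermi gas makes the new ground state nearly orthogonal to the old one. Anderson [1] found that the squared overlap decays as a power of the particle number, with an exponent $\sum_k(\delta_k/\pi)^2$ given by the phase shifts at the Fermi energy. Power-law upper bounds have been proved for general Schrödinger operators [2], and exact exponents for a point interaction [3]. Lower bounds are harder, since a single small singular value can change the order of a large determinant.

In a chaotic system the overlap is a random variable. Alhassid and Attias [4] used the gaussian random matrix process to argue that the overlap of one eigenfunction at two parameter values is a universal function of the scaled distance $\bar x$. Vallejos, Lewenkopf and Gefen [5] considered the whole Fermi sea and predicted, on perturbative and numerical grounds, an exponent proportional to $\bar x^2$. Hentschel, Ullmo and Baranger [6] studied the fluctuations for a single point scatterer, where a product formula is available [7]. To our knowledge, neither the exponent nor a limit law has been proved for the gaussian process or for several scatterers in a chaotic system.

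This paper treats both problems in the unitary class. We connect the two Hamiltonians by a path and condition on all the spectra along it. The overlap then splits into an explicit function of these spectra and an interference factor, which is holomorphic in the remaining randomness. This supplies the lower bounds. We first state the two theorems and then prove the one for the gaussian process. The last part treats scatterers, where the interference factor can grow as a power of $N$ and Anderson's formula can fail.

For Hermitian matrices with eigenvectors $\psi_i$ and $\psi_j'$, ordered by energy, the squared overlap of the $n$-fermion ground states is

$$\Omega=\left|\det\left(\langle\psi_i|\psi'_j\rangle\right)_{i,j\le n}\right|^2 . \tag{1}$$

Two values $H,H'$ of a gaussian unitary process are jointly gaussian GUE matrices with $\mathbb E H_{ij}H'_{kl}=f\,\delta_{il}\delta_{jk}/N$. Their entries have variance $1/N$, and their limiting density of states is $\rho(E)=\sqrt{4-E^2}/2\pi$. We define $\bar x$ by

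$$f=\exp\left(-\bar x^2/2N\rho(E)^2\right),$$

which at $E=0$ is the scaling of [4].

**Theorem 1.** *Fix $|E|<2$ and $\bar x>0$, and let $n$ be the number of eigenvalues of $H$ below $E$. There is a constant $\kappa_E>0$ such that $(\kappa_EN)^{\bar x^2}\Omega$ converges in distribution. The limit lies in $(0,\infty)$ almost surely, and its law depends only on $\bar x$.*

The second model allows a more general unperturbed spectrum. Let $\rho$ be a bounded, compactly supported probability density, positive and Hölder continuous near $E$, and put $m(z)=\int\rho(y)\,dy/(y-z)$. Let $H$ be an $N\times N$ Hermitian matrix, random or not, with simple spectrum. Let $\mathcal N(y)$ be the number of its eigenvalues between $E$ and $E+y$, taken with the sign of $y$. We assume:

(A1) For some $\eta>0$, both $\|H\|$ and $\sup_y\big|\mathcal N(y)-N\int_E^{E+y}\rho\big|\big/(1+N|y|)^{1-\eta}$ are tight, that is, bounded in probability as $N\to\infty$.

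(A2) The eigenvalues of $N\rho(E)(H-E)$ converge in law to a simple point process with no point at $0$.

Let $\xi_1,\dots,\xi_r$ be independent centered circular complex gaussian vectors with covariance $I/N$, independent of $H$. Fix nonzero real strengths $v_k$. We switch off the first $r_0$ scatterers, $0\le r_0\le r$, and switch on the others:

$$H_{\rm in}=H+\sum_{k\le r_0}v_k\xi_k\xi_k^*,\qquad H_{\rm out}=H+\sum_{k>r_0}v_k\xi_k\xi_k^* .$$

The changes of phase shift, in units of $\pi$, are

$$\alpha_k=\pm\pi^{-1}\arg\left(1+v_km(E+{\rm i}0)\right)\in(-1,1),$$

with the minus sign for $k\le r_0$. For $s\le r/2$, let $d_s$ be the $s$-th largest $\alpha_k$ minus the $s$-th smallest. Put

$$\gamma=\sum_k\alpha_k^2-G,\qquad G=\sum_s(2d_s-3)_+ . \tag{2}$$

**Theorem 2.** *Assume (A1) and (A2). Let $\Omega$ be the overlap (1) for $H_{\rm in}$ and $H_{\rm out}$, where $n$ is the number of eigenvalues of $H$ below $E$.*

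*(a) If no $d_s$ equals $3/2$, then $\log\Omega+\gamma\log N$ is tight. In all cases it is $O(\log\log N)$ in probability.*

*(b) If $\max\alpha_k-\min\alpha_k<3/2$, there is a deterministic $\kappa>0$ such that $\kappa N^\gamma\Omega$ converges in distribution to a variable in $(0,\infty)$. Its law depends only on $r_0$, the $\alpha_k$, and the point process in (A2).*

Three comments may be useful.

First, the assumptions hold for the GUE and for independent eigenvalues of density $\rho$. In both cases the counting error in (A1) is $O((1+N|y|)^{1/2})$ in $L^2$. Chebyshev's inequality at the points $Ny=\pm j^4$, with monotonicity in between, gives $\eta=1/4$.

Second, the transition already occurs when one scatterer is moved to a new position, so that $r=2$, $r_0=1$ and $v_1=v_2=v$. With phase shift $\pi\alpha$, Eq. (2) gives

$$\gamma=\min\left\{2\alpha^2,\ 1+2(1-|\alpha|)^2\right\}.$$

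For $|\alpha|>3/4$ this is neither Anderson's value nor the value $2(1-|\alpha|)^2$ obtained by reducing the phase shifts modulo $\pi$. For the GUE this regime is $vE>0$, $|v|\,(|E|-\sqrt{4-E^2})>2$.

Third, our lower bounds use complex phases. The orthogonal class is not covered, and we do not obtain closed formulas for the limit laws.

**Proof of Theorem 1.** The pair $H,H'$ has the law of two values of Dyson's stationary Ornstein–Uhlenbeck process. Scale its time to run over $0\le t\le\bar x^2$. Let $\epsilon_i(t)$ be the eigenvalues of $N\rho(E)(H(t)-E)$, labelled so that $\epsilon_0(0)<0<\epsilon_1(0)$. Write

$$P=\{i\le0\},\qquad Q=\{i>0\},\qquad c_{ij}=(\epsilon_i-\epsilon_j)^{-2},\quad c_{ii}=0 .$$

We use three known facts.

(F1) The overlap matrix $O_{ij}(t)=\langle\psi_i(0)|\psi_j(t)\rangle$ can be realized as the solution of

$$dO_{aj}=\sum_{i\ne j}O_{ai}\,dA_{ij}-\tfrac12O_{aj}\sum_ic_{ij}\,dt,\qquad dA_{ij}=\frac{dB_{ij}}{\epsilon_j-\epsilon_i}. \tag{3}$$

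Here the $B_{ij}=\bar B_{ji}$, $i<j$, are independent complex Brownian motions with $\mathbb E|B_{ij}(t)|^2=t$, independent of the levels [8].

(F2) Any finite set of the paths $\epsilon_i$ converges in law, uniformly in $t$, to paths of Dyson's infinite system in equilibrium. This limit does not depend on $E$. Its paths never meet and form a locally finite set at all times [9].

(F3) At a fixed time the levels are determinantal with bounded density, so all their correlation functions are bounded. The number of levels in $[0,y]$ differs from its semicircle value by $O((1+|y|)^{1/2})$ in $L^2$. Indeed the variance is at most the mean, and the error in the mean is $O(1)$ [10].

By Skorokhod's theorem we may assume that the paths converge almost surely. We use the same $B_{ij}$ for all $N$, and extend $O$ by the identity to $\ell^2(\mathbb Z)$. Put $w_i=1+|\epsilon_i|$. By (F2) and Dini's theorem, only a tight number of paths visit any bounded interval. Also, with a tight constant $C$,

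$$c_{ij}\le C(w_i+w_j)^{-2}\qquad\text{for all } j\le0<i \text{ and all } t. \tag{4}$$

*The spectral factor.* Let $\Gamma(t)=\int_0^t\sum_{j\le0<i}c_{ij}\,dt'$. We claim that

$$\Gamma(\bar x^2)-\bar x^2\log(\kappa_EN)\quad\text{converges in probability} \tag{5}$$

to a function of the limiting paths. Write

$$\sum_{j\le0<i}c_{ij}=\int_0^\infty Y_+Y_-\frac{d\tau}\tau,\qquad Y_+=\tau\sum_{i>0}e^{-\tau\epsilon_i},\quad Y_-=\tau\sum_{j\le0}e^{\tau\epsilon_j}.$$

For $\tau\le1$, splitting the levels by their sign instead of their label changes $Y_\pm$ by at most $C\tau$. By (F3) the resulting sums are within $O(\tau^{1/2})$, in $L^2$, of $\bar Y_\pm(N\rho(E)\tau)$, where

$$\bar Y_\pm(\sigma)=\sigma\int_0^\infty e^{-\sigma y}\frac{\rho(E\pm y)}{\rho(E)}\,dy .$$

These functions are $O(\sigma)$ at zero and $1+O(1/\sigma)$ at infinity. So for a suitable $\kappa_E$, the range $\tau<\tau_0$ contributes $\bar x^2\log(\kappa_EN\tau_0)+O(\tau_0^{1/2})+o(1)$ to $\Gamma(\bar x^2)$, in probability. The range $\tau>\tau_0$ gives a sum over pairs of levels with an exponentially decaying kernel, which converges by (F2) and (F3). Letting $\tau_0\to0$ proves (5).

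*The number of excited particles.* Put $\Pi_{ij}=\sum_{a\le0}\bar O_{ai}O_{aj}$ and $I=\sum_{i>0}\Pi_{ii}$. Itô's formula gives

$$d\Pi_{ii}=\sum_jc_{ij}(\Pi_{jj}-\Pi_{ii})\,dt+2\,{\rm Re}\sum_{j\neq i}\Pi_{ij}\,dA_{ji}.$$

Let $r_i$ be the sum of $c_{ij}$ over the labels $j$ on the other side of the Fermi level, and put $\nu_i=|\Pi_{ii}-1_P(i)|$. Then $\Gamma-I$ has drift $\sum_ir_i\nu_i$. Its martingale part has quadratic variation rate

$$2\sum_{j\le0<i}c_{ij}|\Pi_{ij}|^2\le C\sum_iw_i^{-2}.$$

Let $\mathcal L$ be the symmetric Markov generator with rates $c_{ij}$. The vector $h_i=\mathbb E[\Pi_{ii}\mid\epsilon]-1_P(i)$ satisfies $\dot h=\mathcal Lh+\mathcal L1_P$ and $h(0)=0$. Since $\mathcal L\le0$ and $|(\mathcal L1_P)_i|=r_i$, we have $\|h\|_2\le\int\|r\|_2\,dt$. As $|h_i|=\mathbb E[\nu_i\mid\epsilon]$, the total drift has conditional mean at most $(\int\|r\|_2\,dt)^2$. By (4) and (F3), this quantity and $\int\sum_iw_i^{-2}dt$ are tight. Hence

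$$\sup_t|\Gamma(t)-I(t)|\quad\text{is tight.} \tag{6}$$

*The interference factor.* While $O_{PP}$ is invertible, set $Z=O_{PP}^{-1}O_{PQ}$. By (3),

$$O_{PP}^{-1}dO_{PP}=dA_{PP}+Z\,dA_{QP}-\tfrac12\,{\rm diag}_j\Big(\sum_ic_{ij}\Big)dt .$$

The entries of $dA_{QP}$ have zero brackets with each other and with those of $dA_{PP}$. So the Itô correction to $\log\det O_{PP}$ comes from $dA_{PP}$ alone, and it cancels the rates inside $P$. Therefore

$$L(t):=\log\Omega(t)+\Gamma(t)=2\,{\rm Re}\int_0^t{\rm Tr}\,(Z\,dA_{QP}). \tag{7}$$

A continuous local martingale that is bounded above cannot tend to $-\infty$. Thus $O_{PP}$ stays invertible.

If $s_k$ are the singular values of $O_{PP}$, then $\Omega=\prod s_k^2$ and $I=\sum(1-s_k^2)$. Apply Anderson's bound $s^2\le e^{s^2-1}$ to all but the smallest. This gives

$$L\le\Gamma-I+1-2\log\|O_{PP}^{-1}\| . \tag{8}$$

By (6), $\sup_tL$ is tight. Optional stopping gives $\mathbb P(\inf L\le-b,\ \sup L<a)\le a/(a+b)$, so $\inf_tL$ is tight too. Using (8) again,

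$$\sup_t\|O_{PP}(t)^{-1}\|\quad\text{is tight.} \tag{9}$$

*Convergence of the overlap matrix.* Given the levels, $\mathbb E|O_{aj}(t)|^2$ is the transition probability of a walk $X_t$ with rates $c_{ij}$. The pair $(\epsilon,X)$ is reversible for the GUE law times counting measure. The forward–backward martingale decomposition [11], Doob's inequality and (F3) give, for smooth compactly supported $\phi$,

$$\mathbb E\sum_a\mathbb E_a\sup_t\big|\phi(\epsilon_{X_t}(t))-\phi(\epsilon_a(0))\big|^2\le C\int\phi'^2+C\iint\Big(\frac{\phi(y)-\phi(y')}{y-y'}\Big)^2dy\,dy' .$$

Here $\mathbb E_a$ averages over the walk started at $a$. A logarithmic cutoff equal to $1$ on any given interval makes the right side arbitrarily small. So as $K\to\infty$, uniformly for large $N$, two quantities tend to zero in probability:

- the probability that the walk from a fixed $a$ ever leaves $[-K,K]$;
- the column tail $\sum_{|a|>K}|O_{aj}(t)|^2$, for fixed $j$ and $t$.

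Let $O^K$ solve (3) with only the pairs inside $[-K,K]$ retained. Then $u_j=\mathbb E[O_{aj}\bar O^K_{aj}\mid\epsilon]$ satisfies

$$\dot u_j=\sum_{|i|\le K}c_{ij}(u_i-u_j)-\tfrac12u_j\sum_{|i|>K}c_{ij}.$$

The killing rate is half the exit rate of the walk, so $\sum_ju_j$ is at least the probability of no exit. Row $a$ of $O-O^K$ therefore has mean squared norm at most twice the exit probability. For fixed $K$, $O^K$ converges as $N\to\infty$ by (F2). Hence the rows of $O(t)$ converge in $\ell^2$ in probability. So do its columns, by the tail bound.

Thus $O_{PP}(t)$ and its adjoint converge strongly in probability. By (9) both limits are bounded below, so the limit is invertible, and the inverses converge strongly in probability. Each entry of $Z(t)$ therefore converges in probability.

In (7), the terms with a label outside $[-K,K]$ have quadratic variation at most

$$C\sup_t\|Z\|^2\int\sum_{|i|>K}w_i^{-2}\,dt,$$

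which is small for large $K$. The finitely many other terms converge, since their integrands converge and are bounded by (9). So $L(\bar x^2)$ converges in probability to a finite function of the limiting paths and the $B_{ij}$, constructed without reference to $E$. Together with (5) and (7), this proves Theorem 1. ∎

We turn to the scatterers. Choose the origin and unit of energy so that $E=0$ and $\rho(0)=1$, and then multiply all Hamiltonians by $N$. Pass from $H_0=H_{\rm in}$ to $H_r=H_{\rm out}$ in $r$ steps, step $k$ removing or adding scatterer $k$. Then $H_{r_0}=H$. Label the levels of every $H_k$ so that the lowest $n$ form $P=\{i\le0\}$, and write $\langle i\rangle=1+|i|$.

Consider one step, with spectra $\lambda$ before and $\mu$ after. They interlace strictly. Put

$$F(z)=\prod_i\frac{z-\mu_i}{z-\lambda_i},\qquad a_i^2=|{\rm Res}_{\lambda_i}F|,\quad b_j^2=|{\rm Res}_{\mu_j}(1/F)|,\qquad O_{ij}=\frac{a_ib_j}{\mu_j-\lambda_i},$$

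with $a_i,b_j>0$.

In an addition step, the components of $\sqrt N\xi_k$ in the eigenbasis of $H_{k-1}$ are $\sqrt{g_i}\,\theta_i$. The $g_i$ are standard exponentials and the $\theta_i$ are uniform phases, all independent of each other and of the preceding matrices. We have

$$F(z)=1+v\sum_i\frac{g_i}{\lambda_i-z},\qquad a_i^2=|v|g_i. \tag{10}$$

So $\mu$ does not depend on the phases. By the eigenvalue equation, the overlap matrix of the step is $\theta_iO_{ij}$, for a suitable choice of the new eigenvectors. A removal step is an addition read backwards, and there $b_j^2=|v|g_j$.

Building the chain outwards from $H$, we find that the total overlap matrix is, up to outer phases,

$$O^{(1)}\Theta_1O^{(2)}\cdots\Theta_{r-1}O^{(r)} .$$

The $O^{(k)}$ are orthogonal matrices determined by the spectra. The $\Theta_k$ are diagonal matrices of independent uniform phases, independent of all the spectra.

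Call $(k,i)$, for $1\le k<r$, a *node* of layer $k$. It is a particle node if $i>0$ and a hole node otherwise. Its variable $\omega$ is the corresponding entry of $\Theta_k$, conjugated for a hole. A *history* is a sequence of $n$-element sets $I_0=P,I_1,\dots,I_r=P$. It excites the nodes $(k,i)$ with $i\in I_k\triangle P$. With $\Omega_k=(\det O^{(k)}_{PP})^2$, the Cauchy–Binet formula gives

$$\Omega=|\mathcal M|^2\prod_k\Omega_k,\qquad \mathcal M=\sum_{\rm histories}\ \prod_k\frac{\det O^{(k)}_{I_{k-1}I_k}}{\det O^{(k)}_{PP}}\prod_{\rm excited\ nodes}\omega . \tag{11}$$

The polynomial $\mathcal M$ has constant term $1$, and different histories give different monomials.

The ratios in (11) are again Cauchy determinants. Let $z_*$ be the midpoint of the gap between $\max(\lambda_0,\mu_0)$ and $\min(\lambda_1,\mu_1)$. Let $F_-$ and $F_+$ be the parts of the product $F$ with $i\le0$ and $i>0$. Put $\Phi=F_-$ to the right of $z_*$ and $\Phi=1/F_+$ to the left. Define

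$$(x_i,U_i;\,y_i,V_i)=\begin{cases}(\lambda_i,a_i^2;\ \mu_i,b_i^2),&i>0,\\ (\mu_i,b_i^2;\ \lambda_i,a_i^2),&i\le0,\end{cases}\qquad S_{ij}=\frac{\sqrt{U_iV_j}}{x_i-y_j}\,\frac{\Phi(y_j)}{\Phi(x_i)} .$$

Then

$$\frac{\det O_{IJ}}{\det O_{PP}}=\pm\det S_{XY},\qquad X=(I\setminus P)\cup(P\setminus J),\quad Y=(P\setminus I)\cup(J\setminus P). \tag{12}$$

To see this, place charges $+1$ at $\lambda_i$, $i\in I$, and $-1$ at $\mu_j$, $j\in J$. By Cauchy's formula, $|\det O_{IJ}|$ is $\prod_Ia_i\prod_Jb_j$ times the product of all pair distances, each raised to the product of the two charges. Passing from $(P,P)$ to $(I,J)$ adds charges $+1$ at $x_X$ and $-1$ at $y_Y$. Their mutual interaction is the Cauchy determinant in (12), and their interaction with the original charges gives the remaining factors. For example, inserting $\lambda_i$ gives $a_i/F_-(\lambda_i)$, and deleting $\lambda_j$ gives $|{\rm Res}_{\lambda_j}F_-|/a_j=a_j/F_+(\lambda_j)$. For given excitations the sign is fixed by the interlacing and does not depend on $N$.

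It suffices to prove Theorem 2 along a further subsequence of any given subsequence. By Skorokhod's theorem we may then treat the spectrum of $H$ as deterministic, with the quantities in (A1) bounded and each labelled level convergent. We use the same arrays $(g_i)_{i\in\mathbb Z}$ and the same phases for all $N$. Almost surely, on either side of $0$,

$$\sum_{\langle i\rangle\le p}(g_i-1)=O(p^{3/4}),\qquad\sum_{\langle i\rangle\le p}g_i^2=O(p),\qquad g_i=O(\log2\langle i\rangle), \tag{13}$$

and the empirical distribution of the $g_i$ converges. Fix such arrays.

From now on $\mathbb E$ averages over the phases only, and $N$ is large. Constants, including those in $\asymp$, may depend on the fixed data but not on $N$. The exponent $\eta>0$ may be decreased as needed.

**Lemma 1.** *For each step, with $\alpha=\alpha_k$:*

*(i) Each of $\lambda_i,\mu_i,a_i,b_i,S_{ij}$ converges. The limiting spectra interlace strictly, and the limits of $a_i,b_i$ are positive.*

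*(ii) $|\lambda_i-z_*|\asymp|\mu_i-z_*|\asymp\langle i\rangle$, and $\sum_{\langle i\rangle\le p}(a_i^2+b_i^2)\le Cp$.*

*(iii) $\Phi(\lambda_i)\asymp\Phi(\mu_i)\asymp(\langle i\rangle/N)^\alpha$.*

*(iv) $\kappa_kN^{\alpha^2}\Omega_k$ has a finite positive limit, where $\kappa_k$ depends only on $v_k$ and $\rho$.*

*The limit in (iv) and the limits of the $S_{ij}$ are functions of the limiting spectrum of $H$, the arrays $g$, and the phase shifts.*

**Proof.** The statement is symmetric under reversing a step. So we treat an addition, by induction outwards from $H$. (For the GUE the limiting chain of spectra is of the type studied in [12].)

By interlacing and (13), every $H_k$ obeys the bounds of (A1). Hence $1+|\lambda_i|\asymp\langle i\rangle$. Let $D(y)$ be the signed sum of the $g_i$ with $\lambda_i$ between $0$ and $y$, minus $N\int_0^{y/N}\rho$. Then $|D(y)|\le C(1+|y|)^{1-\eta}$, and integration by parts in (10) gives

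$$F(z)=1+v\,m(z/N)+v\int\frac{D(y)\,dy}{(y-z)^2}. \tag{14}$$

So $F({\rm i})$ converges. By dominated convergence in (10), $F(z)-F({\rm i})$ converges locally uniformly away from the poles. Since $1/v+m({\rm i}0)=\pi\cot\pi\alpha+{\rm i}\pi$, the limit of $F/v$ depends on $v$ and $\rho$ only through $\alpha$. It has one simple zero between consecutive poles. Thus $\mu_j$ and $b_j^2=1/|F'(\mu_j)|$ converge as claimed, and the first part of (ii) follows.

The function $1+vm$ is bounded away from zero and infinity in the cone $\pi/4\le\arg w\le3\pi/4$. Centering (14) at $z_*$ gives

$$F(z_*+w)=1+v\,m(w/N)+O(|w|^{-\eta})$$

there, for $|w|\ge1$. So $F$ and $1/F$ are bounded at $z_*+{\rm i}p$ for large $p$. Their imaginary parts give the second part of (ii).

Write $\log F(z)=\int\zeta(y)\,dy/(y-z)$, where $\zeta={\rm sgn}\,v$ between $\lambda_i$ and $\mu_i$ and $\zeta=0$ elsewhere. In the same way $\log(1+vm)$ is represented by $\bar\zeta(y)=\pi^{-1}\arg(1+vm(y+{\rm i}0))$. This function is bounded, compactly supported and Hölder continuous near $0$, with $\bar\zeta(0)=\alpha$. Throughout the cone,

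$$|\log F(z_*+w)-\log(1+vm(w/N))|\le C|w|^{-\eta}. \tag{15}$$

For large $|w|$ this follows from the preceding estimate. For the remaining $w$ it follows from $|(\log F)'(z)|\le\pi/{\rm Im}\,z$.

Define the averages

$$Y_\pm(\tau)=\tau\int_0^\infty e^{-\tau y}\zeta(z_*\pm y)\,dy,\qquad \bar Y_\pm(\sigma)=\sigma\int_0^\infty e^{-\sigma y}\bar\zeta(\pm y)\,dy .$$

Rotating the contour gives

$$Y_+(\tau)=\frac1\pi\,{\rm Im}\int_0^{e^{{\rm i}\pi/4}\infty}\tau e^{-\tau w}\log F(z_*+w)\,dw,$$

and similar formulas hold for the other three averages. Hence (15) implies

$$|Y_\pm(\tau)-\bar Y_\pm(N\tau)|\le C\tau^\eta. \tag{16}$$

Moreover $|Y_\pm(\tau)|\le\min(CN\tau,e^{-\tau/C})$, because $\zeta$ is supported in $[-CN,CN]$ and vanishes near $z_*$. The functions $\bar Y_\pm(\sigma)$ are $O(\sigma)$ at zero and $\alpha+O(\sigma^{-\eta})$ at infinity. For $1/C\le y\le CN$ these bounds give

$$\log\Phi(z_*\pm y)=-\int_0^\infty e^{-\tau y}Y_\mp(\tau)\frac{d\tau}\tau=\alpha\log(y/N)+O(1).$$

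This is (iii).

Cauchy's formula gives $\Omega_k=\prod_{i\le0}F_+(\lambda_i)/F_+(\mu_i)$. In the integral form known from [3,7],

$$-\log\Omega_k=\iint_{y<z_*<y'}\frac{\zeta(y)\zeta(y')}{(y-y')^2}\,dy\,dy'=\int_0^\infty Y_-Y_+\frac{d\tau}\tau .$$

By (16), the range $\tau<N^{-1/2}$ contributes $\frac12\alpha^2\log N+\log\kappa_k+o(1)$, with $\kappa_k$ determined by $\bar\zeta$. On the other range,

$$|Y_-Y_+-\alpha^21_{\tau<1}|\le C\min(\tau^\eta,e^{-\tau/C}),$$

and $Y_\pm(\tau)$ converges for each $\tau$. Dominated convergence proves (iv).

Finally, $F_-(y)/F_-(z_*)$ for $y>z_*$ and $F_+(y)/F_+(z_*)$ for $y<z_*$ converge, by dominated convergence in their $\zeta$-integrals. So does $F_-(z_*)F_+(z_*)=F(z_*)$. Hence $S_{ij}$ converges. The overall factor $v$ in $F$ cancels from it. ∎

We next bound the interference factor from above. One observation is needed. As $v$ varies, $\arg(1+vm({\rm i}0))$ stays in an open interval of length $\pi$. So if $\alpha_k>1/2$ and $\alpha_l<-1/2$, then one of these two steps is a removal and the other an addition.

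**Lemma 2.** *We have $\mathbb E|\mathcal M|^2\le CN^G(\log N)^r$. The logarithm may be dropped if no $d_s$ equals $3/2$. If $\max\alpha_k-\min\alpha_k<3/2$, the histories exciting a node with $\langle i\rangle>K$ contribute at most $CK^{-\eta}$ to $\mathbb E|\mathcal M|^2$.*

**Proof.** By (11) and (12), $\mathbb E|\mathcal M|^2$ is the sum over histories of $\prod_k(\det S^{(k)}_{XY})^2$.

Every $d\times d$ matrix satisfies

$$|\det M|^2\le e^d\,{\rm per}\left(|M_{ij}|^2\right). \tag{17}$$

Indeed, if all entries are nonzero, we can scale rows and columns so that $(|M_{ij}|^2)$ is doubly stochastic [13]. Both sides scale alike. The left side is then at most $1$ by Hadamard's inequality, and the permanent is at least $e^{-d}$ [14]. The general case follows by continuity.

*Edges.* Split $S=\tilde S+R$ as follows. If $|\alpha|\le1/2$, take $R=0$. If $\alpha>1/2$, take $\tilde S_{ij}=S_{ij}(x_i-z_*)/(y_j-z_*)$. If $\alpha<-1/2$, use the reciprocal factor. In the last two cases $R$ has rank one.

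Write $\det(\tilde S+R)_{XY}$ as a determinant bordered by one row and one column, and apply (17). This bounds its square by $e^{|X|+1}$ times a sum over bijections $X\to Y$ with at most one *marked* edge. An edge $i\to j$ has weight $R_{ij}^2$ if it is marked, and $\tilde S_{ij}^2$ otherwise.

Put $p=\langle i\rangle$ and $q=\langle j\rangle$. By Lemma 1,

$$\tilde S_{ij}^2\asymp(q/p)^{2\tilde\alpha}\frac{U_iV_j}{(x_i-y_j)^2},\qquad|\tilde\alpha|\le\tfrac12,$$

where $\tilde\alpha$ is $\alpha$, $\alpha-1$ or $\alpha+1$.

Fix a large $C_0$. Call an unmarked edge *short* if $i,j$ are on the same side of the Fermi level and $1/C_0\le q/p\le C_0$. Its weight is at most $CO_{ij}^2$ for particles and $CO_{ji}^2$ for holes. Any other unmarked edge has $|x_i-y_j|\ge\max(p,q)/C$. So each edge that is not short has weight at most

$$C\,\frac{U_i}{p}\,\frac{V_j}{q}\times\begin{cases}1,&\text{unmarked},\\ q^{2\alpha-1},&\text{marked, }\alpha>1/2,\\ p^{-2\alpha-1},&\text{marked, }\alpha<-1/2.\end{cases} \tag{18}$$

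*Segments.* An excited particle node of layer $k$ is a column of step $k$ and a row of step $k+1$. For a hole node the roles are reversed. The bijections of all the steps therefore form a permutation of the excited nodes.

Cut its cycles at every edge that is not short. Short edges move particles up through the layers and holes down, so every cycle is cut. Each resulting *segment* occupies layers $k,\dots,l-1$ for some steps $k<l$. All its nodes have $\langle i\rangle\asymp p$ for a dyadic number $p$, its scale.

The bound (18) factorizes between the two adjacent segments, and we assign each factor to its segment. Apart from the extra powers due to marks, the segments with given $k,l$ and scale $p$ have total weight at most

$$\frac C{p^2}\sum_{\langle i\rangle,\langle j\rangle\le Cp}(b^{(k)}_i)^2\,T_{ij}\,(a^{(l)}_j)^2 . \tag{19}$$

Here $T$ is the product of the doubly stochastic matrices $(O_{ij}^2)$ of the steps strictly between $k$ and $l$.

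Since $k<l$, either $k$ is a removal or $l$ is an addition. So one of the two end weights in (19) is a multiple of $g$. By (13) and Lemma 1(ii), the expression (19) is at most $Cp^{-1}\log2p$. If $k$ is a removal and $l$ is an addition, both end weights are multiples of $g$, and Cauchy–Schwarz gives $Cp^{-1}$.

Call a segment *resonant* if it is entered by a marked edge with $\alpha>1/2$ and left by a marked edge with $\alpha'<-1/2$. By the observation before the lemma, such segments have total weight at most $Cp^{2(\alpha-\alpha')-3}$ at scale $p$. Any other segment gains at most one factor $p^{2|\alpha|-1}$, with $|\alpha|<1$. So the nonresonant segments have total weight at most $Cp^{-\eta}$ at scale $p$.

*Summation.* A set of $M$ segments can be linked into cycles in at most $M!$ ways. Hence $\mathbb E|\mathcal M|^2$ is at most a constant times the sum, over ordered lists of disjoint segments, of the product of their weights. In such a list the mark of each step is used at most once for entering and once for leaving.

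Choose $K_0$ so that the nonresonant segments of scale above $K_0$ have total weight at most $1/2$. A list contains at most a fixed number $K_1$ of other segments, by disjointness and the restriction on marks. Summing over insertions of the former between the latter costs at most $2^{K_1+1}$. We obtain

$$\mathbb E|\mathcal M|^2\le C\max\prod_{(k,l)}\ \sum_{{\rm dyadic}\ p\le CN}p^{2(\alpha_k-\alpha_l)-3}.$$

The maximum is over families of disjoint pairs with $\alpha_k>1/2$ and $\alpha_l<-1/2$.

Suppose a family has $\ell$ pairs with positive exponent and $\ell'$ with exponent zero. It gives at most $CN^{G'}(\log N)^{\ell'}$, where

$$G'\le\min(G_\ell,G_{\ell+\ell'}),\qquad G_\ell=\sum_{s\le\ell}(2d_s-3)\le G .$$

If no $d_s$ equals $3/2$, only one $G_\ell$ equals $G$. Then either $\ell'=0$ or $G'<G$. This proves the first two claims.

Under the last hypothesis, all segments, resonant or not, have total weight at most $Cp^{-2\eta}$ at scale $p$, for some $\eta>0$. The sum stays bounded when each weight is multiplied by $p^\eta$. This gives the tail estimate. ∎

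The matching lower bound uses subharmonicity in the phases, in the spirit of Herman's bound for Lyapunov exponents [15].

**Lemma 3.** *$\mathbb E\log|\mathcal M|^2\ge G\log N-C$.*

**Proof.** We use three inequalities for a polynomial $\varphi$ in independent uniform phases.

1. Setting variables to zero does not increase $\mathbb E\log|\varphi|$. This is Jensen's formula.
2. Suppose $\varphi$ has degree at most $\ell$ in a group of variables, and $\varphi_1$ is its part of degree one in that group. Then $\mathbb E\log|\varphi|\ge\mathbb E\log|\varphi_1|-\log\ell$. To see this, multiply the group by a common phase $z$. The coefficient of $z$ is at most $\ell$ times the Mahler measure in $z$.
3. For vectors $u_j$ in a complex Hilbert space, $\mathbb E\log\|\sum\omega_ju_j\|^2\ge\log\sum\|u_j\|^2-C$, with an absolute constant $C$ [16].

The first inequality proves the lemma when $G=0$.

Otherwise let $\ell$ be the number of $d_s$ exceeding $3/2$. For $s\le\ell$, let $k_s$ and $l_s$ be the steps with the $s$-th largest and $s$-th smallest $\alpha$. Changing the sign of all Hamiltonians exchanges particles with holes, reverses every $\alpha_k$, and preserves $\Omega$ and each $\Omega_k$. So we may assume that the $k_s$ are removals and the $l_s$ additions.

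Take energy windows $J_s=[(2s-1)\varepsilon N,2s\varepsilon N]$, with $\varepsilon$ so small that $\rho\ge1/2$ on $[0,2\ell\varepsilon]$. For each $s$ and each layer $k_s\le k<l_s$, keep two groups of variables: the single hole node with label $1-s$, and the particle nodes with energy in $J_s$. Set all other variables to zero.

Each layer now has at most $\ell$ holes, hence at most $\ell$ particles. By the second inequality we can extract the part that is linear in every group. Applying the third to one group at a time gives

$$\mathbb E\log|\mathcal M|^2\ge\log\sum{}'\prod_k(\det S^{(k)}_{XY})^2-C, \tag{20}$$

where the sum is over histories exciting exactly one node in each group and no others.

We evaluate these determinants by Cauchy's formula and Lemma 1, replacing $\Phi$ by $\langle i\rangle^\alpha$ up to bounded factors.

- The hole nodes have weights and mutual distances $\asymp1$.
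- A particle passing through a step is a pair of opposite charges in one window. Its interaction with all other charges is $\asymp1$, so it contributes a factor $\asymp O_{ij}^2$.
- At step $k_s$ there is one additional charge, at distance $\asymp N$ from the holes, whose net charge is opposite to it. It contributes $\asymp g_jN^{2\alpha_{k_s}-2}$.
- Likewise, the additional charge at step $l_s$ contributes $\asymp g'_iN^{-2\alpha_{l_s}-2}$.

Here $g$ and $g'$ are the arrays of steps $k_s$ and $l_s$. The sum in (20) is therefore comparable to

$$\prod_{s\le\ell}\Big(N^{2d_s-4}\sum_{\text{paths in }J_s}g_{\rm start}\,g'_{\rm end}\prod O_{ij}^2\Big).$$

It remains to show that each path sum is at least $N/C$. The paths starting in the middle third of $J_s$, with no other restriction, have total weight $\sum\prod O^2_{ij}\ge cN$ for some $c>0$. By Lemma 1(ii), at each step

$$\sum_{|\lambda_i-\mu_j|>\varepsilon N/3r}O_{ij}^2\le CN^{-2}\sum_ia_i^2\sum_jb_j^2\le C .$$

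By double stochasticity, the paths that leave $J_s$ thus have total weight $O(1)$. For a small enough $\delta>0$, at most $cN/4$ labels have $g<\delta$, and the same holds for $g'$. So the paths that start or end at such labels have total weight at most $cN/2$. The remaining paths contribute at least $\delta^2(cN/2-C)$. ∎

**Proof of Theorem 2.** Put $\Lambda=\log|\mathcal M|^2-G\log N$. Then

$$\mathbb E|\Lambda|=2\,\mathbb E\Lambda_+-\mathbb E\Lambda\le2\log(1+\mathbb Ee^\Lambda)-\mathbb E\Lambda .$$

By Lemmas 2 and 3 this is $O(\log\log N)$, and it is $O(1)$ if no $d_s$ equals $3/2$. With (11) and Lemma 1(iv), this proves (a).

Under the hypothesis of (b), each coefficient of $\mathcal M$ converges, by (12) and Lemma 1(i). The tail estimate of Lemma 2 then shows that $\mathcal M$ converges in $L^2$ of the phases. Since $\mathbb E|\log|\mathcal M||$ is bounded, Fatou's lemma shows that the limit is almost surely nonzero. Taking $\kappa=\prod\kappa_k$ in (11) gives the convergence. The last sentence of Lemma 1 gives the stated dependence of the limit law. ∎

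To summarize, in these two models with broken time-reversal symmetry the ground-state overlap obeys an exact power law. For the gaussian process the perturbative exponent $\bar x^2$ holds at every fixed $\bar x$, and the remaining fluctuations are universal. For point scatterers the exponent is (2). Anderson's formula fails once two changes of phase shift differ by more than $3\pi/2$, because transferring a particle between the two scatterers through levels far from the Fermi energy then dominates the overlap.

---

[1] P. W. Anderson, Phys. Rev. Lett. **18**, 1049 (1967); Phys. Rev. **164**, 352 (1967).

[2] M. Gebert, H. Küttler and P. Müller, Commun. Math. Phys. **329**, 979 (2014); M. Gebert, H. Küttler, P. Müller and P. Otte, J. Spectr. Theory **6**, 643 (2016).

[3] M. Gebert, J. Math. Phys. **56**, 072110 (2015); Integr. Equ. Oper. Theory **90**, 35 (2018).

[4] Y. Alhassid and H. Attias, Phys. Rev. Lett. **74**, 4635 (1995).

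[5] R. O. Vallejos, C. H. Lewenkopf and Y. Gefen, Phys. Rev. B **65**, 085309 (2002).

[6] M. Hentschel, D. Ullmo and H. U. Baranger, Phys. Rev. Lett. **93**, 176807 (2004); Phys. Rev. B **72**, 035310 (2005).

[7] Y. Tanabe and K. Ohtaka, Phys. Rev. B **32**, 2036 (1985).

[8] P. Bourgade and H.-T. Yau, Commun. Math. Phys. **350**, 231 (2017).

[9] Y. Kawamoto and H. Osada, J. Theor. Probab. **32**, 907 (2019); H. Osada, Adv. Stud. Pure Math. **39**, 325 (2004).

[10] F. Götze and A. Tikhomirov, Cent. Eur. J. Math. **3**, 666 (2005).

[11] T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).

[12] J. Najnudel and B. Virág, Probab. Theory Relat. Fields **179**, 589 (2021).

[13] R. Sinkhorn, Ann. Math. Statist. **35**, 876 (1964).

[14] S. Friedland, Ann. of Math. **110**, 167 (1979).

[15] M. R. Herman, Comment. Math. Helv. **58**, 453 (1983).

[16] D. C. Ullrich, Israel J. Math. **62**, 56 (1988).
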